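# Convexity and Approximate Equilibria in Two-Player Penalty Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a penalty game, two players play a bimatrix game with payoffs in $[0,1]$, and each pays a penalty that depends on her own mixed strategy. For convex, efficiently computable penalties with a Lipschitz bound given in binary, we compute an $(\epsilon^*+\delta)$-equilibrium, where $\epsilon^*=(\sqrt2-1)/2<0.208$. The running time is $2^{\mathrm{poly}(1/\delta)}$ times a fixed polynomial in the input size. The previous guarantees were $2/3$, $5/7$ and $2/3$, for $L_1$, $L_2^2$ and $L_\infty$ penalties respectively. To our knowledge, our guarantee also improves on every polynomial-time algorithm for ordinary bimatrix games.

We then drop convexity and assume a constant Lipschitz bound in an $L_p$ norm with $p\ge2$. The task is now to find an $\epsilon$-equilibrium or to report that no exact equilibrium exists. This can be done in polynomial time for every fixed $\epsilon>3/4$. Under the Exponential Time Hypothesis, it requires quasi-polynomial time for every fixed $\epsilon<3/4$ and a large enough Lipschitz constant.

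## 1 Introduction

Exact Nash equilibria of bimatrix games are PPAD-complete to compute [10]. An $\epsilon$-equilibrium can be found in quasi-polynomial time for every fixed $\epsilon>0$ [24]. For some small $\epsilon$ this is essentially optimal, assuming the Exponential Time Hypothesis for PPAD [26].

The best $\epsilon$ achievable in polynomial time is unknown. It fell quickly from $1/2$ [12] to $0.382$ [11], $0.364$ [7] and $0.3393$ [28]. Fifteen years later, Deligkas, Fasoulakis and Markakis reached $1/3+\delta$ [13]. Li and Li recently broke the $1/3$ barrier [23], and their guarantee of roughly $0.31$ is the best that we know of.

Much less is known when utilities are not linear in the mixed strategies. Caragiannis, Kurokawa and Procaccia [9] introduced *biased games*, where a player pays for her distance from a base strategy. Deligkas, Fearnley and Spirakis [15] studied the wider class of *penalty games*. For Lipschitz penalties, they gave a quasi-polynomial algorithm that finds an $\epsilon$-equilibrium or reports that there is no exact one. In polynomial time they obtained $2/3$ for $L_1$ and $L_\infty$ penalties, $5/7$ for $L_2^2$ penalties, and $13/21$ for inner product penalties.

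They left two main questions. The first is whether these guarantees can be improved. They suggested that about $1/2$ might be reachable, and noted that the methods based on zero-sum games have no evident extension to penalties. The second is the exact complexity of penalty games. We answer the first question, and we settle the second for constant-error approximation of two-player Lipschitz penalty games.

### 1.1 Our contribution

**Convex penalties.** Our main result, Theorem 4.3, computes an $(\epsilon^*+\delta)$-equilibrium with
$$\epsilon^*=\frac{\sqrt2-1}{2}=0.2071\ldots$$
It holds for two players, payoffs in $[0,1]$, and any convex penalties that can be evaluated efficiently and have a Lipschitz bound given in binary. The penalties need not be normalised. The theorem therefore covers all the biased games above, with any base strategies and weights, as well as bimatrix games. The algorithm is polynomial for fixed $\delta$, but unlike those of [15] it is not strongly polynomial.

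The better bimatrix algorithms use the fact that a player with a high payoff has low regret. This fails once there are penalties, so we compare strategies directly with best responses.

Let $(w,z)$ be best responses to the profile that we are going to construct. Although we do not know them yet, a solution of a zero-sum game performs well against every pair of strategies, and hence against $(w,z)$. We solve a sequence of $k$ zero-sum games, with coefficients chosen by a fixed point argument in constant dimension. Their solutions $(p_i,q_i)$ pay almost no more penalty than $(w,z)$, and for both payoff matrices $M$,
$$p_i^TMq_j\approx w^TMq_{\min(i,j)}\approx p_{\min(i,j)}^TMz\qquad(i\ne j).$$
If both players mix uniformly, each regret is then at most about the total variation distance between a uniform index and the minimum of two uniform indices. That distance is at most $1/4$. Using two carefully chosen profiles in place of one gives $\epsilon^*$.

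Auxiliary zero-sum games were used in [7, 22]. Searching over a few parameters of a linear program appears in work on low-rank games [2, 21]. Using the minimax theorem to imitate an unknown object against a family of tests is familiar from regularity lemmas [27]. We have not seen the sequence above, or its analysis, in earlier work.

**Lipschitz penalties.** Without convexity the picture changes. For the two-player class of [15], with a constant Lipschitz bound, the polynomial-time threshold is exactly $3/4$ under the Exponential Time Hypothesis (Theorems 5.1 and 5.3). Below $3/4$, and for large enough Lipschitz constants, the quasi-polynomial running time of [15] is essentially optimal.

The upper bound adapts the combination of sampling and linear programming due to Daskalakis, Mehta and Papadimitriou [11]. The lower bound follows the hardness results for constrained equilibria in [4, 8, 14, 18]. It uses birthday-type reductions [1, 5] and the gadget of [3, 16] for punishing concentrated strategies. What is new here is that the two bounds meet.

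## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\Delta^k$ for the set of probability distributions on $[k]$. For $\alpha,\beta\in\Delta^k$, let $\mathrm{TV}(\alpha,\beta)=\frac12\|\alpha-\beta\|_1$. Then $\rho\cdot(\alpha-\beta)\le\mathrm{TV}(\alpha,\beta)$ for every $\rho\in[0,1]^k$. We write $\alpha\wedge\beta$ for the law of $\min(I,J)$, where $I\sim\alpha$ and $J\sim\beta$ are independent.

**Penalty games.** A game consists of rational matrices $R,C\in[0,1]^{n\times n}$ and functions $f,g:\Delta^n\to\mathbb R$. The utilities are
$$T_r(x,y)=x^TRy-f(x),\qquad T_c(x,y)=x^TCy-g(y).$$
The row player's regret is $r(x,y)=\max_wT_r(w,y)-T_r(x,y)$, and the column player's regret $c(x,y)$ is defined likewise. A profile is an *$\epsilon$-equilibrium* if both regrets are at most $\epsilon$.

We assume that $f$ and $g$ can be evaluated to any given number of bits in polynomial time, and that they are $\Lambda$-Lipschitz in the Euclidean norm. A function that is $\Lambda$-Lipschitz in $L_p$ for some $p\ge2$ satisfies the latter condition.

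**Convex penalty games.** Here $f$ and $g$ are convex, and $\Lambda$ is part of the input, written in binary. It is convenient to make the penalties linear by adding a coordinate.

After minimising $f$ approximately and subtracting a constant, we may assume that $-1\le\min f\le0$. Since payoffs lie in $[0,1]$, every best response then has penalty at most $1$. Put
$$X=\{(x,s):x\in\Delta^n,\ f(x)\le s\le1\}.$$
We denote an element of $X$ simply by $x$, and its last coordinate by $F(x)\in[-1,1]$. Matrix products ignore the last coordinate. Define $Y$ and $G$ from $g$ in the same way.

In Sections 3 and 4 the players choose from $X$ and $Y$ and pay $F$ and $G$. Best response values are unchanged, and dropping the last coordinates cannot increase a regret. So it suffices to solve this version of the game.

We use the $L_1$ norm $\|\cdot\|$ on all $n+1$ coordinates. Elements of $X$ and $Y$ have norm at most $2$. If both strategies move by at most $t$, then each regret changes by at most $3t$.

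**Zero-sum games.** For a function $Z$ on $X\times Y$ that is affine in each argument, let
$$\operatorname{gap}_Z(p,q)=\max_{x\in X,\,y\in Y}\big(Z(x,q)-Z(p,y)\big).$$
This is convex in $(p,q)$, and its minimum is $0$ by the minimax theorem. Within their affine hulls, $X$ and $Y$ are convex bodies with weak membership oracles and known inner and outer balls. Hence the ellipsoid method [17] finds a pair with gap at most $\eta$ in time polynomial in the input size and $\log(1/\eta)$. It evaluates regrets to within $\eta$ in the same time.

## 3 Imitating best responses with zero-sum games

Fix an integer $k$ and an accuracy $\eta\in(0,1)$. We construct pairs $(p_1,q_1),\dots,(p_k,q_k)\in X\times Y$ in order. Given the first $i-1$ pairs, the *tests of level $i$* are the following functions of $(x,y)$:
$$\pm x^TMy,\qquad \pm x^TMq_l,\qquad \pm p_l^TMy,\qquad -F(x),\qquad G(y),\tag{1}$$
where $M\in\{R,C\}$ and $l<i$. There are $8i-2$ of them. Each is affine in each argument and takes values in $[-1,1]$.

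We give every test of every level a coefficient in $[0,1]$. The coefficients form a vector $\theta\in\Theta=[0,1]^D$, where $D\le6k^2$ does not depend on $n$. The pairs will be functions of $\theta$, and therefore so will the tests. Write $Z^\theta_{i,t}$ for test $t$ of level $i$, and put
$$Z_i^\theta=\sum_t\theta_{i,t}Z^\theta_{i,t}.$$

> **Algorithm 1. The sequence of zero-sum games**
>
> Set $L_0=1$. For $i=1,\dots,k$:
>
> 1. Set $N_i=\lceil64kL_{i-1}/\eta\rceil$ and $L_i=4DN_i$.
> 2. For every $\theta\in\{0,1/N_i,\dots,1\}^D$, compute a pair $(p_i(\theta),q_i(\theta))$ with gap at most $\eta/2$ in $Z_i^\theta$.
> 3. Extend $p_i$ and $q_i$ to $\Theta$ by multilinear interpolation on each cell of the grid.

**Lemma 3.1.** *The maps $p_i$ and $q_i$ are $L_i$-Lipschitz with respect to the maximum norm on $\Theta$. For every $\theta\in\Theta$, the pair $(p_i(\theta),q_i(\theta))$ has gap at most $\eta$ in $Z_i^\theta$.*

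*Proof.* The sets $X$ and $Y$ have diameter at most $4$. So each interpolated map is $4N_i$-Lipschitz in each of the $D$ coordinates, which gives the first claim.

The tests of level $i$ involve only earlier pairs. Hence, everywhere on $X\times Y$,
$$|Z_i^\theta-Z_i^{\theta'}|\le8k(1+L_{i-1})\|\theta-\theta'\|_\infty.$$
If $\theta'$ is a corner of the cell containing $\theta$, this is at most $\eta/4$. The pair computed at $\theta'$ therefore has gap at most $\eta$ in $Z_i^\theta$. The interpolated pair is a convex combination of these pairs, and the gap is convex. ∎

For $(w,z)\in X\times Y$, define the *error* of a test by
$$e_{i,t}(\theta,w,z)=Z^\theta_{i,t}(w,q_i(\theta))-Z^\theta_{i,t}(p_i(\theta),z).$$
The vector $e(\theta,w,z)\in\mathbb R^D$ is continuous in its arguments. We say that $\theta$ *imitates* $(w,z)$ if every error is at most $\eta$.

**Lemma 3.2.** *If $\theta$ maximises the linear function $\theta'\mapsto\theta'\cdot e(\theta,w,z)$ over $\Theta$, then $\theta$ imitates $(w,z)$.*

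*Proof.* A test with positive error has coefficient $1$, and a test with negative error has coefficient $0$. So for each level $i$, Lemma 3.1 gives
$$\sum_t\max(e_{i,t},0)=\sum_t\theta_{i,t}e_{i,t}=Z_i^\theta(w,q_i)-Z_i^\theta(p_i,z)\le\eta.\qquad∎$$

From now on we omit $\theta$ from the notation. For $\alpha,\beta\in\Delta^k$, put $x^\alpha=\sum_i\alpha_ip_i$ and $y^\beta=\sum_j\beta_jq_j$. The next lemma bounds the regrets of these mixtures in terms of two vectors in $[0,1]^k$.

**Lemma 3.3.** *Let $\alpha^0,\beta^0\in\Delta^k$. Suppose that $w$ is a best response to $y^{\beta^0}$, that $z$ is a best response to $x^{\alpha^0}$, and that $\theta$ imitates $(w,z)$. Put $\rho_i=w^TRq_i$ and $\kappa_i=p_i^TCz$. Then, for all $\alpha,\beta\in\Delta^k$ with $\alpha\cdot\beta\le\eta$,*
$$\begin{aligned}
r(x^\alpha,y^\beta)&\le\mathrm{TV}(\beta,\beta^0)+\rho\cdot(\beta^0-\alpha\wedge\beta)+4\eta,\\
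c(x^\alpha,y^\beta)&\le\mathrm{TV}(\alpha,\alpha^0)+\kappa\cdot(\alpha^0-\alpha\wedge\beta)+4\eta.
\end{aligned}$$

*Proof.* Write out the errors of the tests in (1). For $M\in\{R,C\}$, all $i$ and all $l<i$, we get
$$|w^TMq_i-p_i^TMz|\le\eta,\qquad|w^TMq_l-p_i^TMq_l|\le\eta,\qquad|p_l^TMq_i-p_l^TMz|\le\eta,$$
and also $F(p_i)\le F(w)+\eta$ and $G(q_i)\le G(z)+\eta$. It follows that, for $i\ne j$,
$$p_i^TRq_j\ge\rho_{\min(i,j)}-2\eta,\qquad p_i^TCq_j\ge\kappa_{\min(i,j)}-2\eta.$$
For $i=j$ these bounds fail by at most $1$, and such pairs have total weight $\alpha\cdot\beta\le\eta$. So the row player's utility at $(x^\alpha,y^\beta)$ is at least
$$\rho\cdot(\alpha\wedge\beta)-F(w)-4\eta.$$

Her best response value against $y^{\beta^0}$ is $\rho\cdot\beta^0-F(w)$. For every $x\in X$ the numbers $x^TRq_j$ lie in $[0,1]$. Replacing $\beta^0$ by $\beta$ therefore raises her best response value by at most $\mathrm{TV}(\beta,\beta^0)$. This proves the first inequality, and the second is symmetric. ∎

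## 4 A 0.208-approximation algorithm for convex penalty games

### 4.1 The mixing weights

We use two profiles, arranged so that the unknown vectors $\rho$ and $\kappa$ cancel from a weighted average of each player's two regrets. A parameter $\lambda$ will let us balance the players against each other.

**Lemma 4.1.** *Let $\lambda\in[1/5,4/5]$ and $\mu=1-\lambda$. There are $\alpha^0,\beta^0,\alpha^1,\beta^1\in\Delta^k$, with $\alpha^0$ and $\beta^0$ continuous in $\lambda$, such that the following hold for $\pi^j=\alpha^j\wedge\beta^j$.*

1. *$\beta^0=\lambda\pi^0+\mu\pi^1$ and $\alpha^0=\mu\pi^0+\lambda\pi^1$.*
2. *$\mu\,\mathrm{TV}(\beta^1,\beta^0)=\lambda\,\mathrm{TV}(\alpha^1,\alpha^0)\le\epsilon^*$.*
3. *$\alpha^j\cdot\beta^j\le\sqrt{5/k}$ for $j=0,1$.*

*Proof.* For $v\ge0$, let $u=u(v)\ge0$ solve
$$u+\lambda\mu u^2=\frac{\lambda\mu v^2}{1+v}.$$
Then $u$ increases from $0$ to $\infty$ with $v$. Define
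$$A_0=\frac1{1+\mu v},\qquad B_0=\frac1{1+\lambda v},\qquad A_1=\frac1{1+\lambda u},\qquad B_1=\frac1{1+\mu u}.$$
Each of these decreases from $1$ to $0$ as $v$ runs from $0$ to $\infty$. Since $(1+\lambda v)(1+\mu v)=1+v+\lambda\mu v^2$, the definition of $u$ gives
$$A_1B_1=(1+v)A_0B_0.\tag{2}$$

Put $v_i=i/(\lambda(k-i))$ for $0\le i<k$, and $v_k=\infty$. Define
$$\alpha^j_i=A_j(v_{i-1})-A_j(v_i),\qquad\beta^j_i=B_j(v_{i-1})-B_j(v_i).$$
Then $\beta^0$ is uniform and $\alpha^0$ is continuous in $\lambda$. An index drawn from $\pi^j$ exceeds $i$ with probability $A_j(v_i)B_j(v_i)$.

*Part 1.* By (2),
$$\lambda A_0B_0+\mu A_1B_1=(1+\mu v)A_0B_0=B_0.$$
In the same way, $\mu A_0B_0+\lambda A_1B_1=A_0$.

*Part 2.* Direct computation gives
$$\lambda A_1-\mu B_1=(\lambda-\mu)A_1B_1,\qquad\lambda A_0-\mu B_0=(\lambda-\mu)(1+v)A_0B_0.$$
These are equal by (2), so we may define
$$d(v)=\lambda(A_1-A_0)=\mu(B_1-B_0).$$
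We have $d(0)=d(\infty)=0$, and $d\ge0$ because $A_1B_1\ge A_0B_0$. For $t\ge0$, the inequality $d(v)>t$ holds exactly when
$$(A_0+t/\lambda)(B_0+t/\mu)<(1+v)A_0B_0.$$
Dividing by $A_0B_0$ and expanding turns this into
$$\left(\frac{t+t^2}{\lambda\mu}-1\right)(1+v)+(1-tv)^2<0.\tag{3}$$

For $t=\epsilon^*$ we have $t+t^2=1/4\ge\lambda\mu$, so (3) has no solution. Hence $d\le\epsilon^*$. For every $t$, the left side of (3) is convex in $v$, so $\{v:d(v)>t\}$ is an interval. Thus $d$ first rises and then falls. Both quantities in Part 2 equal
$$\frac12\sum_{i=1}^k|d(v_i)-d(v_{i-1})|=\max_id(v_i)\le\epsilon^*.$$

*Part 3.* By Part 1, $\alpha^j_i\beta^j_i\le\pi^j_i\le5\beta^0_i=5/k$. By Cauchy–Schwarz,
$$\sum_i\alpha^j_i\beta^j_i\le\sqrt{5/k}\,\sum_i\sqrt{\alpha^j_i\beta^j_i}\le\sqrt{5/k}.\qquad∎$$

### 4.2 Approximation algorithm

**Lemma 4.2.** *If $k\ge5/\eta^2$, then there are $\theta\in\Theta$ and $\alpha,\beta\in\Delta^k$ for which $(x^\alpha,y^\beta)$ is an $(\epsilon^*+4\eta)$-equilibrium.*

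*Proof.* For given $\theta$ and $\lambda$, take the weights from Lemma 4.1. Call $(x^{\alpha^j},y^{\beta^j})$ profile $j$, and let $r_j$ and $c_j$ be its regrets.

Consider the correspondence on $\Theta\times[1/5,4/5]\times X\times Y$ that sends $(\theta,\lambda,w,z)$ to the set of all $(\theta',\lambda',w',z')$ such that:

- $\theta'$ maximises $\theta'\cdot e(\theta,w,z)$;
- $\lambda'$ maximises $\lambda'(r_0-c_0)$;
- $w'$ is a best response to $y^{\beta^0}$;
- $z'$ is a best response to $x^{\alpha^0}$.

Each condition maximises an affine function over a compact convex set, with coefficients continuous in $(\theta,\lambda,w,z)$. So the correspondence has nonempty convex values and a closed graph. By Kakutani's theorem [20] it has a fixed point, which we now fix.

By Lemma 3.2, $\theta$ imitates $(w,z)$. By Part 3 of Lemma 4.1, we may apply Lemma 3.3 to both profiles:
$$r_0\le\rho\cdot(\beta^0-\pi^0)+4\eta,\qquad r_1\le\mathrm{TV}(\beta^1,\beta^0)+\rho\cdot(\beta^0-\pi^1)+4\eta.$$
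Average these with weights $\lambda$ and $\mu$. The terms in $\rho$ cancel by Part 1, and Part 2 bounds what remains. Doing the same for the column player, with the weights exchanged, we obtain
$$\lambda r_0+\mu r_1\le\epsilon^*+4\eta,\qquad\mu c_0+\lambda c_1\le\epsilon^*+4\eta.\tag{4}$$
Moreover $\beta^0-\pi^0=\mu(\pi^1-\pi^0)$ and $\alpha^0-\pi^0=\lambda(\pi^1-\pi^0)$, so
$$r_0\le\mu+4\eta,\qquad c_0\le\lambda+4\eta.\tag{5}$$

There are three cases.

- If $r_0>c_0$, then $\lambda=4/5$. By (5), both regrets of profile $0$ are at most $1/5+4\eta<\epsilon^*+4\eta$.
- If $c_0>r_0$, then $\lambda=1/5$, and the same conclusion follows.
- If $r_0=c_0$, then either profile $0$ is an $(\epsilon^*+4\eta)$-equilibrium, or both of its regrets exceed $\epsilon^*+4\eta$. In the latter case, (4) shows that both regrets of profile $1$ are below $\epsilon^*+4\eta$. ∎

The strategies $w$ and $z$ occur only in the analysis. The profile itself is described by $\theta$, $\alpha$ and $\beta$. These range over a set whose dimension is independent of $n$, so we can search it exhaustively.

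> **Algorithm 2. An $(\epsilon^*+\delta)$-equilibrium of a convex penalty game**
>
> 1. Set $\eta=\delta/14$ and $k=\lceil5/\eta^2\rceil$, and run Algorithm 1.
> 2. Enumerate all $\theta\in\Theta$ whose coordinates are multiples of $1/\lceil L_k/\eta\rceil$, and all $\alpha,\beta\in\Delta^k$ whose coordinates are multiples of $1/\lceil k/\eta\rceil$.
> 3. For each choice, estimate the larger regret of $(x^\alpha,y^\beta)$ to within $\eta/2$.
> 4. Return the profile with the smallest estimate, without its last coordinates.

**Theorem 4.3.** *Consider a two-player penalty game with payoffs in $[0,1]$ and convex penalties, presented as in Section 2. For every $\delta\in(0,1/2)$, Algorithm 2 computes a $\big(\frac{\sqrt2-1}{2}+\delta\big)$-equilibrium. It is deterministic, and its running time is $2^{O(\delta^{-6}\log(1/\delta))}$ times a fixed polynomial in the input size.*

*Proof.* Round the triple $(\theta,\alpha,\beta)$ of Lemma 4.2 to the grids. By Lemma 3.1, rounding $\theta$ moves every $p_i$ and $q_i$ by at most $\eta$. The weights can be rounded with $L_1$ error at most $\eta$, which moves each mixture by at most a further $2\eta$. So each regret grows by at most $9\eta$. Selecting by estimates loses at most another $\eta$. The output therefore has regrets at most $\epsilon^*+14\eta=\epsilon^*+\delta$.

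We have $L_i=O(k^3/\eta)\cdot L_{i-1}$, so $L_k=2^{O(k\log k)}$. Since $D=O(k^2)$, every grid has $2^{O(k^3\log k)}$ points. Each interpolated strategy is a combination of at most $2^D$ stored strategies, and each zero-sum game is solved only to accuracy $\eta/2$. As $k=O(\delta^{-2})$, the time bound follows. ∎

The penalties $d\|x-\mathbf p\|_1$, $d\|x-\mathbf p\|_2^2$, $d\|x-\mathbf p\|_\infty$ and $d\,x^Tx$ meet our assumptions for every rational weight $d\ge0$ and rational base strategy $\mathbf p$. So does the zero penalty.

**Corollary 4.4.** *For payoffs in $[0,1]$, a $0.208$-equilibrium can be computed in polynomial time in bimatrix games, in two-player inner product penalty games, and in two-player $L_1$, $L_2^2$ and $L_\infty$ distance biased games.*

## 5 The threshold for Lipschitz penalty games

We return to the strategy sets $\Delta^n$. The penalties need not be convex, and $\Lambda$ is now a constant. An equilibrium may fail to exist. Following [15], an algorithm *solves the problem with error $\epsilon$* if it always either returns an $\epsilon$-equilibrium or correctly reports that there is no exact equilibrium.

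### 5.1 A 3/4-approximation algorithm

A strategy is *$m$-uniform* if its coordinates are multiples of $1/m$. Fix a small $\gamma>0$, and put $m=\lceil8/\gamma^2\rceil$.

> **Algorithm 3. Lipschitz penalties**
>
> 1. For every pair $(\hat x,\hat y)$ of $m$-uniform strategies, look for $x,y\in\Delta^n$ satisfying these linear constraints:
>    - (a) $\|x-\hat x\|_\infty\le\gamma$ and $\|y-\hat y\|_\infty\le\gamma$;
>    - (b) $x^TM\hat y$ and $\hat x^TMy$ are at least $\hat x^TM\hat y-2\gamma$, for $M\in\{R,C\}$;
>    - (c) $T_r(w,y)\le T_r(\hat x,\hat y)+(2+\Lambda)\gamma$ and $T_c(x,z)\le T_c(\hat x,\hat y)+(2+\Lambda)\gamma$, for all $m$-uniform $w$ and $z$.
> 2. If a solution is found, return $\bar x=(x+\hat x)/2$ and $\bar y=(y+\hat y)/2$. Otherwise report that there is no exact equilibrium.

**Theorem 5.1.** *For every fixed $\Lambda$ and $\epsilon>3/4$, the problem can be solved with error $\epsilon$ in polynomial time.*

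*Proof.* Algorithm 3 solves $n^{O(m)}$ linear programs, each with $n^{O(m)}$ constraints.

Suppose that $(x^*,y^*)$ is an exact equilibrium. Let $\hat x$ and $\hat y$ be the empirical distributions of $m$ independent samples from $x^*$ and $y^*$. Consider the following eight quantities:

- $\|\hat x-x^*\|_2$ and $\|\hat y-y^*\|_2$;
- for each $M\in\{R,C\}$, the distances of $\hat x^TMy^*$, $x^{*T}M\hat y$ and $\hat x^TM\hat y$ from $x^{*T}My^*$.

Each has expected square at most $1/m$. So for some sample all eight are at most $\gamma$. Then $(x^*,y^*)$ satisfies (a), (b) and (c). It satisfies (c) with slack $\gamma$, which absorbs errors in evaluating the penalties. A report of non-existence is therefore correct.

Now suppose that a profile is returned. Sampling $m$ times from a best response to $y$ preserves its expected payoff, and raises its expected penalty by at most $\Lambda/\sqrt m\le\Lambda\gamma$. So (c) bounds the best response value against $y$. Passing from $y$ to $\bar y$ adds at most $1/2$, and hence
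$$\max_wT_r(w,\bar y)\le T_r(\hat x,\hat y)+\tfrac12+(2+2\Lambda)\gamma.$$
By (b), and since $x^TRy\ge0$,
$$\bar x^TR\bar y\ge\tfrac34\hat x^TR\hat y-\gamma\ge\hat x^TR\hat y-\tfrac14-\gamma.$$
By (a), $\|\bar x-\hat x\|_2\le\sqrt\gamma$, so $f(\bar x)\le f(\hat x)+\Lambda\sqrt\gamma$. The row player's regret is thus at most $3/4+O((1+\Lambda)\sqrt\gamma)$, and the same holds for the column player. It remains to take $\gamma$ small enough. ∎

### 5.2 A matching lower bound

The Exponential Time Hypothesis (ETH) implies that 3SAT formulas of size $N$ cannot be decided in time $2^{o(N)}$ [19].

We use the following theorem of Moshkovitz and Raz [25]. For every fixed $\xi>0$, such a formula reduces in polynomial time to a constraint problem on a bipartite graph. The graph has $N^{1+o(1)}$ edges and maximum degree $d=\mathrm{poly}(1/\xi)$, and the vertices take labels from an alphabet of constant size. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most a $\xi$ fraction of them.

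We may assume that there are no isolated vertices and, by taking copies, at least $N$ edges. We may also assume that there are no parallel edges. To remove them, keep the dyadic range of multiplicities that carries the most edges, and merge each bundle into one constraint. This multiplies $\xi$ by only $O(\log d)$.

**Lemma 5.2.** *Fix $\nu\in(0,1)$. From a formula of size $N$ one can construct, in time $2^{N^{1/2+o(1)}}$, a square $0/1$ matrix $E$ whose rows and columns are each divided into $m\le N^{1/2+o(1)}$ nonempty classes, with the following property. Call a choice of one row from each row class and one column from each column class a selection.*

- *If the formula is satisfiable, some selection induces an all-ones submatrix.*
- *Otherwise, every selection induces a submatrix with at most $\nu m^2$ ones.*

*Proof.* Put $K=8/\nu$, and take an instance as above with $\xi=\nu/(8K)$. Let it have $h$ edges, and choose a power of two $m$ with $K\le h/m^2<4K$. For large $N$ we have $m\ge2d$. Divide each side into $m$ classes by a pairwise independent hash function, using independent functions for the two sides.

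Let $H$ count the edges between two given classes. Disjoint edges contribute independently, so
$$\operatorname{Var}H\le\mathbb EH+2dh/m^3\le2\,\mathbb EH.$$
Hence $\Pr[H=0]\le2/K$. Call a class *large* if it has more than $Kh/m$ vertices, which happens with probability at most $1/K$. Call a pair of classes *bad* if it spans no edge or contains a large class. The expected fraction of bad pairs is at most $4/K$. By trying the polynomially many hash functions, we find a division that achieves this bound.

Delete the vertices of all large classes. Each class now has $O(m)$ vertices. Its rows, or columns, are the labellings of its vertices, so an empty class has exactly one. An entry of $E$ is $1$ if the two labellings satisfy all edges between the two classes. Duplicate rows or columns within their classes to make $E$ square.

The satisfiable case is immediate. In the other case, a selection defines a partial labelling. Each pair of classes that has entry $1$ and is not bad supplies a different satisfied edge. So the number of ones is at most $4m^2/K+\xi h\le\nu m^2$. ∎

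**Theorem 5.3.** *Assume ETH. For every $\epsilon\in[0,3/4)$ there is a constant $\Lambda$ such that, for every $\zeta>0$, no algorithm solves the problem with error $\epsilon$ in time $n^{O((\log n)^{1-\zeta})}$. This holds even when the payoffs are $0$ or $1$, and the penalties take values in $[0,1]$ and are $\Lambda$-Lipschitz in every $L_p$ norm.*

*Proof.* Choose a rational $\gamma\in(0,1/4]$ with $3/4-2\gamma>\epsilon$, and apply Lemma 5.2 with $\nu=\gamma^3$.

The *main* actions of the two players are the rows and the columns of $E$. Each player also has a *special* action $(S,b)$ for every bit $b$ and every $S\subseteq[m]$ with $|S|\le\gamma m$. The payoffs are as follows.

- If both actions are main, both players receive the entry of $E$.
- If $(S,b)$ meets a main action, the special action earns $1$ when the class of the main action lies in $S$, and $0$ otherwise. The main action earns $0$.
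- If both actions are special, the row player earns $1$ when the bits agree, and the column player earns $1$ when they differ. The other player earns $0$.

Let $\omega(x)$ be the largest probability that $x$ gives to a single special action. Both players have the penalty
$$f(x)=(1-\gamma)\min\left\{1,\frac{1-\omega(x)}{\gamma}\right\}.$$
This is $(1/\gamma)$-Lipschitz in $L_\infty$, and hence in every $L_p$. Call $x$ *nearly pure* if $\omega(x)>1-\gamma$. A pure special action pays no penalty, and a strategy that is not nearly pure pays $1-\gamma$.

*Satisfiable formulas.* Let both players mix uniformly over an all-ones selection. Each has utility $\gamma$. A deviation that is not nearly pure has utility at most $\gamma$. A deviation with $\omega=1-t>1-\gamma$ has utility at most
$$\gamma+t-(1-\gamma)t/\gamma\le\gamma,$$
because every special action earns at most $\gamma$. So the profile is an exact equilibrium.

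*Unsatisfiable formulas.* Take any profile $(x,y)$. A player facing a nearly pure strategy can obtain utility at least $1-\gamma$ with a special action. If exactly one strategy is nearly pure, the other player has utility at most $\gamma$. If both are, the loser between the two dominant special actions has utility at most $2\gamma$. In either case some regret is at least $1-3\gamma>\epsilon$.

Suppose that neither strategy is nearly pure. Call a class *heavy* if it has probability greater than $1/(\gamma m)$, and *light* otherwise. Each player has at most $\gamma m$ heavy classes. Let $a$ and $a'$ be the probabilities that $x$ and $y$ give to main actions. Write $\sigma a$ and $\tau a'$ for the probabilities that they give to heavy classes, where $\sigma,\tau\in[0,1]$.

The light part of each strategy is at most $1/\gamma$ times a distribution that gives probability $1/m$ to every class. Any pair of such distributions has payoff at most $\nu$, by averaging Lemma 5.2 over selections. So pairs of light classes contribute at most $\nu/\gamma^2=\gamma$ to either payoff.

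Let $W$ be the best payoff of a special row against $y$. Taking $S$ to be the heavy classes of $y$ shows that $W\ge\tau a'$. The row player can obtain utility $W$, while her current utility is at most
$$(1-a)W+aa'(\sigma+\tau-\sigma\tau)+\gamma-(1-\gamma).$$
Subtracting, and arguing symmetrically for the column player, we get
$$r(x,y)\ge1-2\gamma-\sigma(1-\tau),\qquad c(x,y)\ge1-2\gamma-\tau(1-\sigma).$$
The product of $\sigma(1-\tau)$ and $\tau(1-\sigma)$ is at most $1/16$, so one of them is at most $1/4$. Some regret is therefore at least $3/4-2\gamma>\epsilon$.

An algorithm that solves the problem must thus return a profile exactly when the formula is satisfiable. The game has $n\le2^{N^{1/2+o(1)}}$ actions per player. We may assume $\zeta<1$, and then the stated running time would decide 3SAT in time $2^{N^{1-\zeta/2+o(1)}}$, contradicting ETH. ∎

## 6 Conclusions

For two players with payoffs in $[0,1]$, efficiently computable convex penalties allow a $0.208$-equilibrium in polynomial time, obtained from a constant number of zero-sum games. With a constant Lipschitz bound in place of convexity, the threshold is $3/4$ under ETH.

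We do not claim that $(\sqrt2-1)/2$ is optimal. Lemma 3.3 holds for all mixtures with $\alpha\cdot\beta\le\eta$, and we used only two of them. Using more may lower the constant, provided that both regrets can be controlled at the same profile. Our dependence on $\delta$ is also far too large for practical use, and it would be valuable to make it polynomial. Finally, we do not know whether convex penalty games are any harder to approximate than bimatrix games.

## References

1. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC 2014.
2. B. Adsul, J. Garg, R.ehta, M. Sohoni. Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm. STOC 2011.
3. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
4. P. Austrin, M. Braverman, E. Chlamtáč. Inapproximability of NP-complete variants of Nash equilibrium. arXiv:1104.3760.
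5. Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS 2016.
6. S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC 2015. (The sampling estimate used in [15] and in Section 5.1.)
7. H. Bosse, J. Byrka, E. Markakis. New algorithms for approximate Nash equilibria in bimatrix games. *Theoret. Comput. Sci.*, 2010.
8. M. Braverman, Y. K. Ko, O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. SODA 2015.
9. I. Caragiannis, D. Kurokawa, A. Procaccia. Biased games. AAAI 2014.
10. X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
11. C. Daskalakis, A. Mehta, C. Papadimitriou. Progress in approximate Nash equilibria. EC 2007.
12. C. Daskalakis, A. Mehta, C. Papadimitriou. A note on approximate Nash equilibria. *Theoret. Comput. Sci.*, 2009.
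13. A. Deligkas, M. Fasoulakis, E. Markakis. A polynomial-time algorithm for 1/3-approximate Nash equilibria in bimatrix games. arXiv:2204.11525.
14. A. Deligkas, J. Fearnley, R. Savani. Inapproximability results for constrained approximate Nash equilibria. *Inform. Comput.*, 2018.
15. A. Deligkas, J. Fearnley, P. Spirakis. Lipschitz continuity and approximate equilibria. arXiv:1509.02023.
16. T. Feder, H. Nazerzadeh, A. Saberi. Approximating Nash equilibria using small-support strategies. EC 2007.
17. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
18. E. Hazan, R. Krauthgamer. How hard is it to approximate the best Nash equilibrium? *SIAM J. Comput.*, 2011.
19. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.
20. S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 1941.
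21. R. Kannan, T. Theobald. Games of fixed rank: a hierarchy of bimatrix games. *Econom. Theory*, 2010.
22. S. Kontogiannis, P. Spirakis. Well supported approximate equilibria in bimatrix games. *Algorithmica*, 2010.
23. D. Li, H. Li. A simple algorithm breaking the 1/3 barrier for approximate Nash equilibria in bimatrix games. arXiv:2610.05317.
24. R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.
25. D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *J. ACM*, 2010.
26. A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS 2016.
27. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
28. H. Tsaknakis, P. Spirakis. An optimization approach for approximate Nash equilibria. *Internet Math.*, 2008.
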